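# Local Minimization under Complementarity Constraints Stays Hard after Random Perturbation: A Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the costs and right-hand sides of a linear program with complementarity constraints are randomly perturbed, the MPEC-LICQ holds almost surely and every M-stationary point is a local minimizer. We show that, under two complexity hypotheses, such a point still cannot be computed in smoothed polynomial time. The hypotheses are the exponential hardness of general local search and the existence of subexponentially secure correlation-intractable hash functions. They imply that, for some constant δ′>0, no algorithm comes within distance ε of a local minimizer in time $n^{O(1)}\varepsilon^{-\delta'}$. This holds for Gaussian noise of size 1/n and for problems with polynomially bounded data, positive costs, and constraints that define an explicit polynomially Lipschitz map. The constraint matrix is not perturbed.

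**Key words.** complementarity constraints, MPEC-LICQ, M-stationarity, B-stationarity, smoothed complexity.

## 1. Introduction

In [14], Lin and Fukushima approximated a mathematical program with complementarity constraints (MPEC) by smooth relaxed problems. By their Theorem 3.4, an accumulation point of relaxed stationary points is M-stationary if the MPEC-LICQ holds there and the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces. Further conditions give B-stationarity. The usual justification of the MPEC-LICQ is that it is generic [17]. Consider, for example, the problem

$$\min\ c^Tz\quad\text{s.t.}\quad Az=b,\quad z=(z^+,z^-)\in\mathbb R^{2n},\quad 0\le z^+\perp z^-\ge0. \tag{1}$$

After a random perturbation of b and c, the MPEC-LICQ holds almost surely and all M-stationary points are local minimizers (Proposition 2.1).

However, genericity says nothing about the work needed to reach such a point. For linear programs, Spielman and Teng [18] showed that small random perturbations make the simplex method polynomial. In what follows, we show that, under two complexity hypotheses, perturbing b and c does not make any method polynomial for (1), even on well-conditioned problems.

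Recent methods converge to B-stationary points without the MPEC-LICQ [11, 16], but they come with no polynomial bound. Worst-case hardness results for local optimization [1, 8, 12] use exact degeneracy or exponentially small features, and do not address noise of size 1/n. For local max-cut there are smoothed upper bounds [3, 7], and a superpolynomial lower bound for one particular method [15]. Smoothed hardness of Nash equilibria [4] is deduced from the hardness of approximate equilibria. That route is not available here, since approximately stationary points of Lipschitz functions can be found in polynomial time [19]. To our knowledge, no smoothed lower bound against all algorithms has been published for well-conditioned local minimization.

Our idea is to build a problem whose local minimizers measure the noise and cancel it on part of the problem, and to repeat this on smaller and smaller scales. Several ingredients are borrowed. Two registers that take turns are familiar from Krentel's reductions [13]. Robust expansions in a non-integer base come from analog-to-digital conversion [6]. Testing most copies of a device and using a few chosen by a hash function is the cut-and-choose method with the Fiat–Shamir transform [9]. This transform was used in a different way to prove hardness of total search problems in [5].

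Section 2 states the main theorem, Section 3 gives the construction, and Section 4 analyzes its local minimizers. Throughout, $a^\pm=\max\{\pm a,0\}$.

## 2. Preliminaries and main result

A *network* is a sequence of *gates*

$$w_i=\beta_i+\sum_{j<i}(a_{ij}w_j^++a'_{ij}w_j^-),\qquad i=1,\dots,n,$$

with an objective $F(\beta)=c^T(w^+,w^-)$. We call $\beta_i$ the *bias* of gate i. Both w and F are positively homogeneous in β. Each gate is declared *free* or *fixed*. Prescribing the fixed biases and minimizing over the free ones is a problem of the form (1), with $z=(w^+,w^-)$ and one equation for each of the m fixed gates.

We call this problem *regular* if its data are rationals with at most n bits and absolute value at most n, all entries of c are at least 1, and $\beta\mapsto w$ is n-Lipschitz in the $\ell_1$-norm. The *perturbed problem* is obtained by adding independent $N(0,\sigma^2)$ variables to all entries of b and c.

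**Proposition 2.1.** *Almost surely, the MPEC-LICQ holds at every feasible point of the perturbed problem, and its M-stationary points are exactly its local minimizers.*

*Proof.* Let z be feasible with support I. Almost surely, the perturbed b lies in no proper subspace spanned by columns of A. Hence $A_I$ has rank m, which is the MPEC-LICQ. Local minimizers are therefore strongly stationary, and so M-stationary.

Conversely, let z be M-stationary. Then some $\bar c=c-A^T\mu$ vanishes on I, and on each pair missing I its two entries are both positive or have product zero. Almost surely, no vector $c-A^T\mu$ has m+1 zero entries. Thus $|I|=m$, and $\bar c$ is positive on all pairs missing I. Every nearby feasible z′ vanishes on the partners of I, so $c^T(z'-z)=\bar c^Tz'\ge0$. □

The next result, proved by a standard isolation argument, shows that solutions with a polynomial margin of primal nondegeneracy exist.

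**Proposition 2.2.** *For a regular problem and t>0, the perturbed problem has a local minimizer whose nonzero entries all exceed t, except with probability at most $nt\|A\|_2/\sigma+2ne^{-1/(2\sigma^2)}$.*

*Proof.* Fix a generic positive perturbed cost; positivity accounts for the second term. Call a basis I *good* if it contains no pair and its reduced costs are positive on all pairs missing I. By the preceding proof, a global minimizer almost surely gives a good basis whose basic solution $z^I$ is positive.

Write the noise in b as $Ag+g'$, with independent Gaussian vectors $g\sim N(0,\sigma^2\|A\|_2^{-2}\mathrm{Id})$ and g′. For $i\in I$, the number $z^I_i-g_i$ does not depend on $g_I$. Let $\mathcal E_j$ be the event that some good I has $z^I>0$ and $z_i^I>t$ for all $i\in I$ with $i\le j$. If everything except $g_j$ is fixed, $\mathcal E_{j-1}\setminus \mathcal E_j$ confines $g_j$ to one interval of length t. Summing over $j\le 2n$ gives the bound. □

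We now state the hypotheses. An instance of *local search* consists of circuits $\mathrm{next}:\{\pm1\}^\nu\to\{\pm1\}^\nu$ and $V:\{\pm1\}^\nu\to\{0,\dots,2^q-1\}$, of total size $s\ge\max\{\nu,q\}$. A solution is any x with $V(\mathrm{next}(x))\le V(x)$. One can be found in $2^q$ steps.

**(H1)** There is δ∈(0,1] such that no randomized algorithm solves local search, with probability 2/3, in time $2^{\delta q}s^{O(1)}$.

**(H2)** There is an integer a with the following property. For each constant $c_1$, a randomized polynomial-time algorithm, given λ and $n_1,n_2,N\le\lambda^{c_1}$ in unary, samples a circuit $\mathcal H:\{\pm1\}^{n_1}\to\{1,\dots,N\}^{\ell}$, where $\ell=\lambda^a$. Let a circuit of size at most $n_2$, chosen before $\mathcal H$, compute sets $\mathcal B(x)\subset\{1,\dots,N\}$. Then, for all large λ, every circuit of size $2^\lambda$ that receives $\mathcal H$ finds x with

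$$|\mathcal B(x)|\le N/2,\qquad \mathcal H(x)\in\mathcal B(x)^\ell \tag{2}$$

with probability at most $2^{-\lambda}$.

The black-box version of (H1) is a theorem; see [2]. Hypothesis (H2) is correlation intractability for product relations, and a random function satisfies (2) with probability at most $2^{-\ell}$ per trial. Holmgren, Lombardi and Rothblum [10] construct hash functions of this kind from the learning-with-errors assumption; (H2) asks for subexponential security.

**Theorem 2.3.** *Suppose that (H1) and (H2) hold, and let C be any constant. There is no randomized algorithm that, for every regular problem perturbed with σ=1/n and every ε∈(0,1), runs in time $n^C\varepsilon^{-\delta/8}$ and returns, with probability at least 1/2, a point within $\ell_\infty$-distance ε of a local minimizer. The same holds with M- or B-stationary points in place of local minimizers.*

The probability includes the noise. The algorithm may know the unperturbed data and read as many digits of the noise as its time allows. In particular, no implementation of the relaxation method of [14] can approximate its M-stationary limits in time polynomial in n and log(1/ε).

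## 3. Construction

We build networks $\mathcal N_J,\dots,\mathcal N_1$, in this order. Each $\mathcal N_d$ with d<J contains many copies of $\mathcal N_{d+1}$ and multiplies the number of local search steps that they can perform. The copies work on a much finer scale, so $\mathcal N_d$ must cancel the errors in their biases by corrections stored as digits. An idle copy has least cost exactly when its errors are cancelled, which forces most corrections to be right. A hash of the digits selects the copies that are put to work.

### 3.1. Conventions

Fix $J\ge24$ and a local search instance with s large. For solutions x, redefine $V(x)=\infty$ and $\mathrm{next}(x)=x$. Then $V(\mathrm{next}(x))\ge V(x)+1$ for all x. We use (H2) with $\lambda=s^2$.

Let $K=(3/2)^S$ be the least power of 3/2 that is at least $\max\{2^{7q/J},s^{c_0}\}$. Then $S\le s$ for large s. By *poly* we mean a bound $s^{O(1)}$ whose exponent depends only on J and on the constants in (H2). These bounds involve K only through $S\le s$. We may therefore choose $c_0\ge42$ so large that each of them is at most $K^{1/10}$. With $T=\lfloor\log K/(6\log s)\rfloor$, we have

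$$s^{-3T}\ge K^{-1/2},\qquad s^{TJ}\ge K^{J/7}\ge2^q. \tag{3}$$

We describe networks by formulas. Each of $|a|$, $a^+$, $\min\{a,b\}=a-(a-b)^+$ and $\max\{a,b\}$ takes one fixed gate. The clamp

$$[a]_W=(a+W)^+-(a-W)^+-W$$

takes two. The constants in a formula determine the *nominal* biases, and constants in the objective are dropped. The *error* of a fixed gate is its bias minus its nominal bias. Thus an error e turns $|a|$ into $|a+e|$, and $\min\{a,b\}$ into $\min\{a,b-e\}$. Errors are not displayed.

Boolean circuits are evaluated on signs by min, max and negation. Their outputs are then 1-Lipschitz in the $\ell_\infty$-norm of the inputs, and 1-Lipschitz in each error. A *port* is a fixed gate $w=\beta$ whose nominal bias is an input sign.

A *variable* consists of a free gate u and a fixed gate $u'=4-u$. Its value is $u^+-(u')^--2$, which is the projection of u−2 onto $[-2,2+e]$ when the error e of u′ is small. We call $[0,4+e]$ its *box*. Note that

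$$|u|+|u'|=4+e+2\,\mathrm{dist}(u,[0,4+e]). \tag{4}$$

Finally, put

$$\chi(\xi,a)=\min\{|\xi-1|-a,\ |\xi+1|+a\}.$$

### 3.2. The network $\mathcal N_d$

**Counting stages.** There are ν ports $y^0$. For $t=1,\dots,T$, take vectors of variables $y^t,a^{t,0},a^{t,1}\in\mathbb R^\nu$. The free gates of $y^1$ are the *outputs*. The outputs and the fixed gates form the *interface*.

Let $P_t=s^{T(J-d+1)-t}$. Circuits compute $\mathrm{best}(a,y)$, a string among a and y with the larger V, and

$$\mathrm{lev}_t(a,y)=\#\{j\in\{1,\dots,s\}:V(a)\ge V(y)+jP_t\}$$

as a sum of s indicators. Define

$$Q_t(a)=s\sum_i\chi(a_i,0)-\mathrm{lev}_t(a,y^{t-1})+\frac1{8s}\|y^t-\mathrm{best}(a,y^{t-1})\|_1,$$

$$\Phi_t=s^{-3t}\min_{\alpha\in\{0,1\}}\big\{Q_t(a^{t,\alpha})+K^{-15}\|a^{t,1-\alpha}-y^{t+1}\|_1\big\}. \tag{5}$$

If d=J, put $y^{T+1}=\mathrm{next}(y^T)$ and $F_0=\sum_t\Phi_t$, and go directly to the paragraph on the objective.

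**Copies.** Let d<J. Let m′ be the number of interface gates of $\mathcal N_{d+1}$, let F′ be its objective, and let H′, L′, η′ be its constants defined below. Put

$$R=\lceil8/\eta'\rceil,\quad W=3RH',\quad\rho=6W\ell m'(L'+2),\quad N=2\lceil2L'(2\rho+1)+\ell\rceil.$$

Take N copies of $\mathcal N_{d+1}$, with their nominal biases removed. For each copy k and interface gate i, take a variable $p_{ki}$ with free gate $u_{ki}$. Add $u_{ki}-2$ to the interface gate and declare that gate fixed. If $e_{ki}$ is its error, the copy sees the bias

$$\beta_{ki}=u_{ki}-2+e_{ki}.$$

The other free gates of the copy remain free. We write $\beta_k$ for the vector of all biases seen by copy k.

**Digits.** For each α∈{0,1} and each (k,i), take variables $\xi_1,\dots,\xi_S$ and set

$$\varphi_j=[2\xi_j]_1,\qquad r_0=p_{ki},\qquad r_j=\big[\tfrac32(r_{j-1}-\varphi_j)\big]_W,\qquad r^\alpha_{ki}=r_S. \tag{6}$$

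The digits $\varphi_j$ with the same α form *register* α. Below we define selection indicators $\gamma_k^\alpha$ and targets $\theta^\alpha_{ki}$. Using the quantities of register α, put

$$E^\alpha=\sum_{k,i,j}50^{-j}\chi(\xi_j,4r_{j-1}),$$

$$\begin{aligned}Q^\alpha={}&20\sum_{k,i,j}\big(\tfrac34-|\xi_j|\big)^++\max_{k,i}\big(|r_{ki}|-2RH'\gamma_k\big)^+\\&+\frac1{6W\ell m'}\sum_k\sum_{i\text{ not an output}}\big(|r_{ki}-R\theta_{ki}|+3W(2\gamma_k-1)\big)^+,\end{aligned} \tag{7}$$

$$\Psi=\frac\rho K\min_{\alpha\in\{0,1\}}\{Q^\alpha+K^{-1}E^{1-\alpha}\}. \tag{8}$$

**Tags, targets and selection.** The gates *attached* to (α,k,i) are the interface gate itself, the 4S gates of (6) and, if i is neither an output nor a port, the gate computing $|r^\alpha_{ki}-R\theta^\alpha_{ki}|$. All attached gates are called *critical*. The network $\mathcal N_J$ has none.

For each critical gate, $\mathcal N_d$ has $l_d$ further ports, called its *tag*. Here $l_1=0$ and $l_{d+1}=(4S+2)l_d+S+1$. The tag will describe the error of that gate. The targets are as follows.

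- For a fixed gate of $\mathcal N_{d+1}$ that is not a port, $\theta^\alpha_{ki}$ is its nominal bias.
- For the ports $y^0$ of a copy, the target is $y^T$.
- For the tag of a critical gate i of copy k, the target lists α, the S digits of (α,k,i), and the tags of the 4S+2 gates attached to (α,k,i).

Sample a hash circuit $\mathcal H_d$ by (H2), independently for each d. Its parameter $n_2$ is a sufficiently large polynomial in $s,N,m',l_d$. Apply it to the string formed by all tags of $\mathcal N_d$, α, and the digits of register α. Let $\gamma^\alpha_k$ be 1 if k is one of the ℓ hash values, and 0 otherwise. We evaluate $\mathcal H_d$ by a universal circuit, so that no dimension or bound depends on the sample.

**Reading the copies.** For each α, k and output i, take a variable $\zeta^\alpha_{ki}$. Let a circuit compute $y^{T+1}$ as a string with largest V among the 2N strings $\zeta_k^\alpha$. Put

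$$F_0=\sum_t\Phi_t+\Psi+K^{-14}\sum_{\alpha,k,i}\chi\big(\zeta^\alpha_{ki},\,4(r^\alpha_{ki}/R-2)\big). \tag{9}$$

**Objective.** Let H≥5 be a poly bound on the absolute values of the nominal biases. Let Σ be the sum of $|w_i|$ over the gates introduced so far, except those of variables and copies. These gates see the free gates only through the values of variables, and every step of (6) is clamped. Hence there is D=poly such that Σ≤D/4 whenever all fixed biases lie in [−4H,4H], whatever the free biases are.

Add a fixed *guard* gate $w_*=1-\Sigma/D$, and define

$$F=F_0+\Lambda\sum_{\text{variables}}(|u|+|u'|)+\Lambda(\Sigma+D|w_*|)+\sum_kF'(\beta_k). \tag{10}$$

Here Λ=poly is so large that all cost coefficients are at least 1. From now on, "variable" refers to the variables of $\mathcal N_d$ outside the copies.

**Lemma 3.1.** *The network $\mathcal N_d$ has poly gates, and there is L=poly with the following properties.*

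*(i) All coefficients are at most L in absolute value, and $F(\beta)\ge\|w\|_1\ge\|\beta\|_\infty/L$ for every β.*

*(ii) The map $\beta\mapsto w$ is LK-Lipschitz in the $\ell_1$-norm.*

*(iii) F is L-Lipschitz in the guard bias. Suppose that the fixed biases lie in [−3H,3H] and the guard bias is at least 1/2. Then any other fixed bias can be changed by a small t, together with a change −t in at most one non-output free bias, so that F changes by at most L|t|.*

*Proof.* We use induction from d=J. The size and coefficient bounds follow from the construction. The inequalities in (i) hold because the costs are at least 1 and each $\beta_i$ is a linear form in $(w^+,w^-)$.

A chain (6) amplifies a change by O(K). All other parts amplify by poly, and no chain is fed by another. Gates outside the copies do not depend on the copies, while each $\beta_{ki}$ is a sum of two biases of $\mathcal N_d$. So the factor K does not compound from one level to the next, which proves (ii).

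No gate depends on the guard, which gives the first claim of (iii). Under the assumptions of the second claim, $\Sigma+D|w_*|$ is locally equal to D times the guard bias. Every term of $F_0$ that involves a chain has weight at most poly/K. Thus $F_0$ is poly-Lipschitz in all biases. This settles the case of a fixed gate outside the copies, since changing its bias leaves every $\beta_k$ unchanged. For interface gate i of copy k, we change $u_{ki}$ by −t, and again $\beta_k$ is unchanged. □

Last, we choose the *tolerance* η=1/poly of $\mathcal N_d$; the network does not depend on it. We write $a\approx b$ if $|a-b|\le\eta\cdot\mathrm{poly}$, with the poly bound independent of η. We take η so small that all such differences below are at most 1/100. A vector is *clean* if all its entries are ≈±1, and we then identify it with its string of signs.

## 4. Analysis of local minimizers

Put $\kappa=K^{-17}$. We call a bias vector β of $\mathcal N_d$ *admissible* if two conditions hold. First, all errors are at most η in absolute value, for some signs on the ports. Second,

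$$F(\tilde\beta)\ge F(\beta)-\kappa\|\tilde w-w\|_1-K^{-1/2}\|\tilde\beta_{\rm out}-\beta_{\rm out}\|_\infty \tag{11}$$

for every nearby $\tilde\beta$ that has the same fixed biases and satisfies $|\tilde\beta_i|\le\max\{|\beta_i|,5\}$ on the outputs.

In the lemmas below, β is admissible. The guard term in (10) is then constant as the free biases vary. We shall often replace a minimum in (5), (8) or χ by an operand that attains it at β. This gives an upper bound on F that is exact at β, so (11) remains valid.

**Lemma 4.1.** *Let ξ be a variable other than the $p_{ki}$. Suppose that, after such replacements, $F_0$ is the sum of $\omega|\xi-a|$ and a function that is (3ω/4)-Lipschitz in ξ, where a does not depend on ξ and $|a|\le3/2$. Assume that $\omega\ge K^{-15.5}$, and that $\omega\ge K^{-1/4}$ if ξ is an entry of $y^1$. Then $\xi\approx a$.*

*If the first term is $\omega\chi(\xi,a)$ instead, with a of any size, then $\xi\approx\varsigma$ for a sign ς with $\varsigma a\ge-1.01$.*

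*Proof.* Suppose that the free gate of ξ lies outside its box. Moving it inward changes only the two gates of the variable and, by (4), lowers F at rate 2Λ. This contradicts (11).

Inside the box, (4) is constant. If ξ were not at the kink of the first term, moving it there would lower F at rate at least ω/4. This contradicts (11), since $\kappa LK\le K^{-15.9}$.

For χ, apply this argument to its active operand $|\xi-\varsigma|-\varsigma a$. Since that operand is active, $-\varsigma a\le2+\varsigma a+0.02$. □

**Lemma 4.2.** *The vectors $y^1,\dots,y^{T+1}$ are clean. If*

$$V(y^{T+1})\ge V(y^T)+P_T, \tag{12}$$

*then $V(y^1)\ge V(y^0)+s^{T(J-d+1)}$.*

*Proof.* Let α attain the minimum in (5), and write $a=a^{t,\alpha}$ and $\hat a=a^{t,1-\alpha}$. Apart from $s\chi(a_i,0)$, the active operand is (s/2+1/8)-Lipschitz in $a_i$. By Lemma 4.1, a is clean.

An entry of $y^t$ occurs in $\Phi_t$ with weight $s^{-3t}/(8s)$. The term $\Phi_{t+1}$ is $s^{-3t-2}$-Lipschitz in it, $\Phi_{t-1}$ is $K^{-15}$-Lipschitz, and Ψ is (poly/K)-Lipschitz. By (3), Lemma 4.1 and induction on t, the vector $y^t\approx\mathrm{best}(a,y^{t-1})$ is clean.

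If d<J, each $\zeta^\alpha_{ki}$ occurs only in its χ-term, with weight $K^{-14}$, and in $\Phi_T$, which is $K^{-15}$-Lipschitz in it. Hence these variables are clean. So $y^{T+1}$ is clean, as it also is when d=J. Lemma 4.1 now gives $\hat a\approx y^{t+1}$ for every t.

Assume that $V(y^{t+1})\ge V(y^t)+P_t$ and that the string a has level j<s. Then $V(y^t)\ge V(y^{t-1})+jP_t$, so $\hat a$ has level at least j+1. Consequently,

$$Q_t(a)\ge-j-0.01,\qquad Q_t(\hat a)\le-(j+1)+\tfrac14+0.01.$$

This contradicts the choice of α. Thus a has level s, and $V(y^t)\ge V(y^{t-1})+sP_t$. The result follows by downward induction from (12). □

**Lemma 4.3.** *Let d<J, let α attain the minimum in (8), and drop the index α. Then the following hold.*

*(i) All variables $\xi_j$ of this register satisfy $|\xi_j|\ge0.54$, and $r_{ki}=K(p_{ki}-\tau_{ki})$, where*

$$\tau_{ki}=\sum_{j=1}^S(2/3)^j\big(\tfrac32\varphi_j-e_j\big). \tag{13}$$

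*Here $e_j$ is the error of the first gate of $r_j$. The digit $\varphi_j$ equals −1 or $1+e'_j-e''_j$ according to its sign, where $e_j',e_j''$ are the errors of its two gates.*

*(ii) Put $o_{ki}=K(\tau_{ki}+e_{ki})$. At most N/2 copies have $\|o_k\|_\infty>5$.*

*(iii) If copy k is selected and $\|o_k\|_\infty\le7$, then $(K/R)\beta_k$ is admissible for $\mathcal N_{d+1}$, with the signs of the targets on its ports. A fixed gate i that is not a port has error*

$$(o_{ki}-e^*_{ki})/R, \tag{14}$$

*where $e^*_{ki}$ is the error of the gate computing $|r_{ki}-R\theta_{ki}|$.*

*Proof.* (i) We first examine the other register. Its variable $\xi_j$ occurs in a χ-term of weight $\omega=\rho K^{-2}50^{-j}\ge K^{-12}$. The later terms of $E^{1-\alpha}$ have Lipschitz constant at most $8\omega\sum_{h\ge1}(3/100)^h<\omega/4$ in $\xi_j$. The last sum in (9) contributes at most $\mathrm{poly}\cdot K^{-13}$. By Lemma 4.1, $\varphi_j\approx\varsigma$ for a sign ς with $\varsigma r_{j-1}\ge-0.26$.

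Since $|r_0|\le2.01$, induction gives $|r_j|\le\frac32\cdot1.28+0.01<2$ for all j≥1. The three terms of $Q^{1-\alpha}$ are therefore at most 0, 2.01 and 1, because at most ℓ copies are selected. Since $|E^0|,|E^1|\le\mathrm{poly}$, the choice of α yields $Q^\alpha\le4$.

Each term of $Q^\alpha$ is nonnegative up to 0.01. The first term gives $|\xi_j|\ge0.54$, so the digits are saturated and the selection is well defined. The second gives

$$|r_{ki}|\le5\ \text{ for unselected }k,\qquad|r_{ki}|\le2RH'+5<W-1\ \text{ for all }k. \tag{15}$$

If $|r_j|<W-1$, its clamp is in the linear range. Then $r_j=\frac32(r_{j-1}-\varphi_j)+e_j$, and so $|r_{j-1}|<W-1$. Downward induction proves (13).

Whenever $|p_{ki}|<1$, we have $p_{ki}=u_{ki}-2$, and hence

$$K\beta_{ki}=r_{ki}+o_{ki}. \tag{16}$$

(ii) Let $\mathcal A$ be the set of copies for which $b_k=\max_i|\beta_{ki}|$, taken over the interface, is positive. For all $k\in\mathcal A$ simultaneously, multiply $\beta_k$ by $1-t/b_k$ with t>0 small. This is a change of free biases, and each $u_{ki}$ moves by at most t.

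By homogeneity and Lemma 3.1(i), each such copy lowers F by at least t/(2L′), even after its share of the κ-term in (11) is deducted. The terms (4) do not increase, since $u_{ki}$ moves toward $2-e_{ki}$. Each $r_{ki}$ moves by at most Kt, and at most ℓm′ summands of the third term of (7) are nonzero. Thus $(\rho/K)Q^\alpha$ increases by at most 2ρt. All remaining contributions total at most t.

It follows from (11) that $|\mathcal A|\le2L'(2\rho+1)$. For an unselected $k\notin\mathcal A$, (15) and (16) give $\|o_k\|_\infty\le5$. Since $|\mathcal A|+\ell\le N/2$, we obtain (ii).

(iii) We have $|p_{ki}|\le(|o_{ki}|+|r_{ki}|)/K+\eta<1$. By (16), the interface biases of the rescaled copy are $(r_{ki}+o_{ki})/R$, and by (15) they lie in [−3H′,3H′].

Let i be a fixed gate of $\mathcal N_{d+1}$, and assume that $r_{ki}\ne R\theta_{ki}-e^*_{ki}$. Move $u_{ki}$ at unit speed so that $r_{ki}$ approaches this value. The third term of (7) lowers F at rate $\rho/(6W\ell m')=L'+2$. The second term does not increase, because $|R\theta_{ki}|\le RH'$. All other contributions to (11), except the cost of the copy, total at most 1.

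If i is the guard, the cost of the copy rises at rate at most L′ by Lemma 3.1(iii). This is a contradiction, so the rescaled guard bias is within 8/R of 1. The second claim of Lemma 3.1(iii) now applies, and gives the same contradiction for every other fixed gate. Therefore $r_{ki}=R\theta_{ki}-e^*_{ki}$ for all of them. This proves (14). The targets of the ports are clean, so all errors of the rescaled copy are at most 8/R≤η′.

It remains to verify (11) for the copy. Changing its non-output free biases affects no gate outside it. An output is changed through $u_{ki}$. Under the permitted changes, the second term of (7) does not increase: either the rescaled output lies in [−5,5] and its summand is locally zero, or $|r_{ki}|$ does not grow. The other two terms do not involve this output.

The remaining terms of F outside the copy, and the κ-term for gates outside it, change at rate at most $\mathrm{poly}/K\le K^{-1/2}$. Hence (11) for $\mathcal N_d$ implies (11) for the copy. By homogeneity, rescaling preserves this inequality. □

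**Lemma 4.4.** *In the situation of Lemma 4.3(iii), let x be the string $y^1$ of the rescaled copy. Then $V(y^{T+1})\ge V(x)$.*

*Proof.* By Lemma 4.2 and (16), $r_{ki}/R$ is within 0.02 of $2+x_i$ for every output i. So $4(r_{ki}/R-2)$ has sign $x_i$ and absolute value greater than 3. Lemma 4.1 gives $\zeta^\alpha_k\approx x$. □

*Proof of Theorem 2.3.* Assume to the contrary that such an algorithm exists. We may take C≥4. Fix $J\ge\max\{24,1008C/\delta\}$.

Given a local search instance, sample the hash circuits and build $\mathcal N_1$, with all ports equal to 1. Add unconnected free gates of cost 1 until there are $n=\lceil K^{18}\rceil$ gates. By Lemma 3.1, the resulting problem is regular. Perturb it with σ=1/n, and run the algorithm with $\varepsilon=K^{-J}$.

With probability 1−o(1), all noise entries belonging to $\mathcal N_1$ are at most κ≤η in absolute value. The cost noise then changes objective differences by at most $\kappa\|\tilde w-w\|_1$. Hence every local minimizer gives an admissible bias vector of $\mathcal N_1$. Suppose that the algorithm returns a point within ε of such a minimizer.

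We descend through the copies by Lemma 4.3(iii), and call the sequence $(k_1,\dots,k_{d-1})$ of chosen copies an *address*. At depth 1, the errors are entries of the noise. By (13), (14) and the definition of the targets, induction on d shows that the error of each critical gate at depth d is an explicit function of the noise, the address and the tag of that gate. Therefore all $o_{ki}$ are explicit functions of the noise, the address and the hash input x.

Each level amplifies an inaccuracy in the noise by at most 10K. So O(Js) digits of each noise entry suffice to compute approximations $\tilde o_{ki}$ with $|\tilde o_{ki}-o_{ki}|\le1$. For fixed noise and address, put

$$\mathcal B(x)=\{k:\|\tilde o_k\|_\infty>6\}.$$

This set is computed by a circuit of size polynomial in $s,N,m',l_d$, which is how $n_2$ is chosen. The circuit does not depend on $\mathcal H_d$. By Lemma 4.3(ii), $|\mathcal B(x)|\le N/2$. Thus either x satisfies (2), or some selected copy has $\|o_k\|_\infty\le7$ and the descent continues.

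We claim that the first alternative has probability o(1). Fix d, an address and α, and condition on the noise, the coins of the algorithm and the other hash circuits. The copy at this address works on a known scale, which is at least $K^{1-d}$. Hence the signs of its tags and digits can be read from the returned point. Building the problem from $\mathcal H_d$, running the algorithm and reading these signs takes a circuit of size $2^{O(s)}\le2^\lambda$. By (H2), the string obtained satisfies (2) with probability at most $2^{-\lambda}$. There are only poly choices of d, address and α, which proves the claim.

With probability at least 1/2−o(1), we therefore obtain nested admissible copies of $\mathcal N_1,\dots,\mathcal N_J$. In $\mathcal N_J$, inequality (12) holds because $P_T=1$. By Lemma 4.4, the conclusion of Lemma 4.2 at depth d+1 gives (12) at depth d. At depth 1, (3) now yields

$$V(y^1)\ge V(y^0)+s^{TJ}\ge2^q.$$

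Thus $V(y^1)=\infty$, and the signs of $y^1$ solve the local search instance.

Since $K\le\frac32\,2^{7q/J}s^{c_0}$, the total time, including sampling the digits of noise that are read, is

$$2^{(126C/J+7\delta/8)q}s^{O(1)}\le2^{\delta q}s^{O(1)}.$$

A solution can be checked, so a few repetitions raise the success probability to 2/3. This contradicts (H1).

Finally, the statement for M-stationary points follows from Proposition 2.1. B-stationary points of (1) are local minimizers, because the objective is linear and the feasible set is a finite union of polyhedra. □

## 5. Concluding remarks

Under (H1) and (H2), the genericity of the MPEC-LICQ does not lead to efficient computation of M-stationary points. By Proposition 2.2, solutions with a polynomial margin of primal nondegeneracy exist with high probability, so the obstacle lies in finding them.

Three questions are left open. The proof does not cover perturbation of the matrix A. It does not cover C-stationary points, since it passes from a minimum to one active operand. It also gives no lower bound for problems in which the MPEC-LICQ holds uniformly with a polynomial constant.
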